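# A SHORT PROOF OF STRONG CONVERGENCE TO THE MINIMUM NORM SOLUTION OF A SPLIT SYSTEM OF NONSMOOTH MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Gebrie, Taddele and Yimer proposed a self-adaptive algorithm for a solvable split system of convex minimization problems in Hilbert spaces. We give a short, self-contained proof of its strong convergence to the minimum norm solution. The proof combines a one-step descent estimate with a penalty inequality that holds on the whole space. It needs no preliminary bound on the iterates, no subsequence of the iterates and no auxiliary lemma on real sequences. One index range in the published parameter assumptions must be corrected, and an example shows that the theorem fails without this correction. We prove the corrected theorem in full. The same proof allows the averaging weights to tend to zero, provided that their ratios to the regularization parameter tend to infinity.

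**MSC:** 47J25; 49J52; 90C25

**Keywords:** Split minimization; Minimum norm; Proximal operator; Penalty function; Strong convergence

## 1. Introduction

Minimizing a proper, convex, lower semicontinuous function $f$ on a real Hilbert space $H$ is a basic task of optimization. When $f$ is not differentiable, the following operator takes the place of a gradient step.

**Definition 1.1.** [4] For $\lambda>0$ and $x\in H$, the point $\operatorname{prox}_{\lambda f}x$ is the unique minimizer of
$$v\mapsto f(v)+\frac{1}{2\lambda}\|x-v\|^2 .$$

Iterating this operator gives the proximal point algorithm of Martinet [16] and Rockafellar [18].

The *split system of minimization problem* (SSMP) involves several functions on two real Hilbert spaces $H_1$ and $H_2$. Let $A:H_1\to H_2$ be bounded and linear. Let $f_1,\dots,f_N:H_1\to\mathbb R\cup\{+\infty\}$ and $g_1,\dots,g_M:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. One seeks a point of the closed convex set
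$$\Omega=\Big\{x\in\bigcap_{i=1}^N\arg\min f_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}. \tag{1.1}$$

For $N=M=1$, Moudafi and Thakur [17] obtained weak convergence with self-adaptive step sizes modelled on those of López et al. [13]. Gebrie and Wangkeeree [8, 9] carried such step sizes over to the SSMP. Gebrie, Taddele and Yimer [7] then introduced Algorithm 1 below. Their main theorem [7, Theorem 3.2] asserts its strong convergence to the element of $\Omega$ of least norm.

We keep the notation of [7]. Fix $\lambda>0$, and for $x\in H_1$ put:

**(A1)** $\nabla l_i(x)=(I-\operatorname{prox}_{\lambda f_i})x$ and $l_i(x)=\frac12\|\nabla l_i(x)\|^2$.

**(A2)** $l(x)=\max_i l_i(x)$ and $\nabla l(x)=\nabla l_{i_x}(x)$, where $i_x$ is any index attaining the maximum.

**(A3)** $h_j(x)=\frac12\|(I-\operatorname{prox}_{\lambda g_j})Ax\|^2$ and $\nabla h_j(x)=A^*(I-\operatorname{prox}_{\lambda g_j})Ax$.

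**(A4)** $\theta_j(x)=\|\nabla h_j(x)+\nabla l(x)\|$.

The symbol $\nabla$ is only notation here, and no differentiability is used.

Algorithm 1 is an iteration of Halpern type [10] with anchor $0$. The proof in [7] bounds the iterates, applies a lemma of Maingé and Măruşter [15], and follows a chain of residuals along a specially chosen subsequence. Another common method for such iterations is the two-case argument of Maingé [14]. Its most economical forms known to us are the lemmas of Saejung and Yotkaew [19] and of He and Yang [11], whose hypotheses are again checked along subsequences.

There are also general convergence theorems. Aoyama, Kimura and Kohsaka [2] treat strongly quasinonexpansive sequences of mappings; see [1, Theorem 5.3] for the Hilbert space form. Barros et al. [3, Theorem 3.3] work in $\mathbb R^n$ from a descent inequality like (3.4) below, using a further lemma on subsequences.

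**Question:** Can the convergence of Algorithm 1 be read off from one recursion, valid for all large $n$, without first studying the asymptotic behaviour of the iterates or their residuals?

We show that it can. The regularization step contributes an error proportional to $\|\hat x\|^2-\|y_n\|^2$, where $\hat x$ is the minimum norm solution. Up to any prescribed tolerance, this difference is at most a constant times the residual at $y_n$. The descent step subtracts a multiple of the same residual, and for large $n$ that multiple is the larger one.

The statement in [7] needs one correction. Its condition (C3a) is printed for $1\le j\le M-1$, but its proof also uses $j=M$, and the theorem is false without a condition on that index. We prove the theorem with this index restored, and also under a weaker condition.

Section 2 proves two short lemmas. Section 3 states the algorithm, proves the theorem and compares the proof with earlier ones. Section 4 gives the counterexample to the printed statement.

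## 2. Preliminary

We use the following textbook facts about Hilbert spaces [4].

- A nonempty closed convex set $C$ has a unique element $P_C(0)$ of least norm.
- Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded.
- Bounded linear operators preserve weak convergence.
- Convex lower semicontinuous functions are weakly lower semicontinuous.

We also use the identity
$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2. \tag{2.1}$$

The first lemma is standard. Both parts follow from one inequality.

**Lemma 2.1.** *Let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $q\in\arg\min f$, and put $R=I-\operatorname{prox}_{\lambda f}$.*

(i) *$\langle Rx,x-q\rangle\ge\|Rx\|^2$ for every $x\in H$.*

(ii) *If $u_k\rightharpoonup u$ and $Ru_k\to0$, then $u\in\arg\min f$.*

*Proof.* Let $v=\operatorname{prox}_{\lambda f}x=x-Rx$. Compare $v$ with $v+t(q-v)$ in Definition 1.1, use the convexity of $f$, divide by $t$ and let $t\downarrow0$. This gives
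$$0\le\lambda\big(f(v)-f(q)\big)\le\langle Rx,v-q\rangle. \tag{2.2}$$
Substituting $v=x-Rx$ on the right proves (i).

In (ii), the points $v_k=u_k-Ru_k$ converge weakly to $u$, and (2.2) gives $f(v_k)\to f(q)$. Hence $f(u)\le f(q)$. ∎

Define the residuals
$$r_j=h_j+l,\qquad r=\sum_{j=1}^M r_j .$$
The next lemma is the classical convergence of optimal values in the exterior penalty method (see [6]), written as an inequality. It does not involve the algorithm.

**Lemma 2.2.** *Let $\Omega\ne\emptyset$ and $\hat x=P_\Omega(0)$. For every $\tau>0$ there is $K>0$ such that*
$$\|\hat x\|^2-\|y\|^2\le\tau+K\,r(y)\qquad\text{for all }y\in H_1. \tag{2.3}$$

*Proof.* Otherwise there are $\tau>0$ and points $u_1,u_2,\dots$ with
$$\|u_k\|^2+k\,r(u_k)<\|\hat x\|^2-\tau .$$
Both terms on the left are nonnegative, so $\{u_k\}$ is bounded and $r(u_k)\to0$. Along a subsequence, $u_k\rightharpoonup u$ and $Au_k\rightharpoonup Au$. Since $l_i\le r$ and $h_j\le r$ for all $i$ and $j$, Lemma 2.1(ii) gives $u\in\Omega$. But $\|u\|^2\le\|\hat x\|^2-\tau$, which contradicts the minimality of $\|\hat x\|$. ∎

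## 3. Main result

As in [7], let $M\ge2$.

**Assumption 1:** The real sequences $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\eta_n^{(j)}\}$, $1\le j\le M$, satisfy:

- **(C1)** $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $0<\beta\le\beta_n\le\delta<1$;
- **(C3)** $0<\eta_n^{(j)}<1$, and
  - **(C3a)** $\liminf_n\eta_n^{(j)}\prod_{t=1}^{j-1}(1-\eta_n^{(t)})>0$ for $1\le j\le M$,
  - **(C3b)** $\liminf_n\prod_{t=1}^{M}(1-\eta_n^{(t)})>0$.

This is Assumption 1 of [7] with $j=M$ included in (C3a). That case is used in [7] to pass from its formula (3.18) to (3.19).

**Algorithm 1** [7]

**Initialization:** Fix $x_1\in H_1$, small constants $\epsilon^{(j)}>0$, and constants $\mu^{(j)}\ge0$, for $1\le j\le M$. For $n=1,2,\dots$ perform the following steps.

**Step 1:** Put $y_n=(1-\alpha_n)x_n$.

**Step 2:** For each $j$ with $r_j(y_n)\ne0$ and $\theta_j(y_n)\ne0$, pick
$$\mu_n^{(j)}\in\Big(\epsilon^{(j)},\ \frac{r_j(y_n)}{\theta_j^2(y_n)}-\epsilon^{(j)}\Big).$$
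For the remaining $j$, put $\mu_n^{(j)}=\mu^{(j)}$.

**Step 3:** Put $w_n^{(j)}=y_n-\mu_n^{(j)}\big(\nabla h_j(y_n)+\nabla l(y_n)\big)$ for each $j$.

**Step 4:** Put
$$z_n=\eta_n^{(1)}y_n+\sum_{j=2}^M\eta_n^{(j)}\prod_{t=1}^{j-1}(1-\eta_n^{(t)})\,w_n^{(j-1)}+\prod_{t=1}^M(1-\eta_n^{(t)})\,w_n^{(M)}.$$

**Step 5:** Put $x_{n+1}=(1-\beta_n)y_n+\beta_nz_n$.

**Step 6:** Stop if $x_{n+1}=x_n$ and $\nabla l(y_n)=\nabla h_j(y_n)=0$ for every $j$.

The coefficients of the points $w_n^{(j)}$ in $x_{n+1}$ are
$$\omega_n^{(j)}=\beta_n\eta_n^{(j+1)}\prod_{t=1}^{j}(1-\eta_n^{(t)})\quad(1\le j<M),\qquad \omega_n^{(M)}=\beta_n\prod_{t=1}^{M}(1-\eta_n^{(t)}).$$
Their sum telescopes to $\beta_n(1-\eta_n^{(1)})\le1$. Steps 4 and 5 therefore form the convex combination
$$x_{n+1}=\Big(1-\sum_{j=1}^M\omega_n^{(j)}\Big)y_n+\sum_{j=1}^M\omega_n^{(j)}w_n^{(j)}. \tag{3.1}$$

Under Assumption 1 we have $\liminf_n\omega_n^{(j)}>0$ and $\alpha_n\to0$. Hence Assumption 1 implies the condition

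- **(W)** $\beta_n,\eta_n^{(j)}\in[0,1]$ and $\omega_n^{(j)}/\alpha_n\to\infty$ for $1\le j\le M$.

**Remark 3.1.** The Cauchy–Schwarz inequality gives $\theta_j^2\le2(1+\|A\|^2)\,r_j$. Thus the interval in Step 2 is nonempty whenever $\epsilon^{(j)}<1/\big(4(1+\|A\|^2)\big)$. The proof below does not use this bound, and applies to every sequence that the algorithm generates.

**Theorem 3.2.** *Let $\Omega\ne\emptyset$. Suppose that Assumption 1 holds or, more generally, that (C1) and (W) hold. Then every infinite sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $\hat x=P_\Omega(0)$. If the algorithm stops, it stops at $\hat x$.*

*Proof.* Apply Lemma 2.1(i) to $f_{i_y}$ at $y$ with $q=\hat x$, and to $g_j$ at $Ay$ with $q=A\hat x$. Adding the two inequalities gives
$$\langle\nabla h_j(y)+\nabla l(y),\,y-\hat x\rangle\ge2r_j(y)\qquad(y\in H_1). \tag{3.2}$$

If $r_j(y_n)>0$, then $\theta_j(y_n)\ne0$ by (3.2). Step 2 then gives $\mu_n^{(j)}>\epsilon^{(j)}$ and $\mu_n^{(j)}\theta_j^2(y_n)\le r_j(y_n)$, so
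$$\begin{aligned}
\|w_n^{(j)}-\hat x\|^2&\le\|y_n-\hat x\|^2-4\mu_n^{(j)}r_j(y_n)+(\mu_n^{(j)})^2\theta_j^2(y_n)\\
&\le\|y_n-\hat x\|^2-3\epsilon^{(j)}r_j(y_n).
\end{aligned} \tag{3.3}$$
If $r_j(y_n)=0$, then $w_n^{(j)}=y_n$, and (3.3) holds as well. Put $c_n=3\min_j\epsilon^{(j)}\omega_n^{(j)}$. By (3.1), (3.3) and the convexity of $\|\cdot\|^2$,
$$\|x_{n+1}-\hat x\|^2\le\|y_n-\hat x\|^2-c_n\,r(y_n). \tag{3.4}$$

Next use (2.1) with $a=x_n-\hat x$ and $b=-\hat x$. Since $(1-\alpha_n)\|x_n\|^2\ge\|y_n\|^2$, we get
$$\|y_n-\hat x\|^2\le(1-\alpha_n)\|x_n-\hat x\|^2+\alpha_n\big(\|\hat x\|^2-\|y_n\|^2\big). \tag{3.5}$$

Fix $\tau>0$, take $K$ from Lemma 2.2, and write $d_n=\|x_n-\hat x\|^2$. Together, (3.4), (3.5) and (2.3) give
$$d_{n+1}-\tau\le(1-\alpha_n)(d_n-\tau)-(c_n-K\alpha_n)\,r(y_n). \tag{3.6}$$
By (W), there is $m$ such that $c_n\ge K\alpha_n$ for all $n\ge m$. For these $n$ we drop the last term of (3.6) and iterate:
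$$d_{n+1}-\tau\le d_m\prod_{k=m}^n(1-\alpha_k)\le d_m\exp\Big(-\sum_{k=m}^n\alpha_k\Big).$$
The right side tends to $0$ by (C1), so $\limsup_n d_n\le\tau$. As $\tau>0$ was arbitrary, $x_n\to\hat x$.

Finally, suppose that the algorithm stops at step $n$. Then $r(y_n)=0$ by (3.2), so $y_n\in\Omega$ by Lemma 2.1(ii) applied to constant sequences. Moreover $x_n=x_{n+1}=y_n=(1-\alpha_n)x_n$. Hence $x_n=y_n=0\in\Omega$, and $x_n=\hat x$. ∎

**Remark 3.3.** **(i)** The estimates (3.2) and (3.3) are standard and appear, in essence, in [7]. The simplification lies in what follows them. We do not need the refined convexity inequality [7, Lemma 2.4] or the sequence lemma [7, Lemma 2.5]. Nor do we need to show that $z_n-y_n$, $x_{n+1}-x_n$, $w_n^{(j)}-y_n$ or $r(y_n)$ tends to zero along any subsequence.

**(ii)** A proof through [11] or [19] also needs Lemma 2.1, the descent estimate (3.4) and one weak compactness argument. In addition it requires:

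- a bound on the iterates;
- an argument that the residual vanishes along the relevant subsequences;
- the variational characterization of $P_\Omega$, to control an inner product along those subsequences;
- the sequence lemma itself, whose usual proof rests on the index construction of [14].

None of these four steps occurs above. Keeping the term $-\|y_n\|^2$ in (3.5) is what removes the bound on the iterates. The error can be positive only when $\|y_n\|<\|\hat x\|$, and this is why a single constant $K$ serves on all of $H_1$.

**(iii)** The individual ingredients have precedents. The closest idea we know comes from proof mining, in the work of Kohlenbach [12] and of Ferreira, Leuştean and Pinto [5, Section 2]. There a compactness argument on a sequence is replaced by a uniform statement about approximate fixed points in a bounded set. That statement is applied once the residuals are known to tend to zero, whereas the penalty form (2.3) is absorbed directly by the descent term. The final product estimate is the elementary step behind Xu's lemma [20]. Conditions comparing two scales, as (W) does, are familiar from iterative regularization; see [21].

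## 4. A counterexample

We show that convergence to $\hat x$ can fail as soon as one of the ratios in (W) is bounded. We then apply this to the assumptions printed in [7].

**Example 4.1.** Let (C1) hold and let $\beta_n,\eta_n^{(j)}\in[0,1]$. Suppose that, for some index $j_0$ and some $\kappa>0$,
$$\omega_n^{(j_0)}\le\kappa\alpha_n\qquad\text{for all }n.$$
Take $H_1=H_2=\mathbb R$, $A=I$, $N=1$ and $f_1=0$. Let $g_{j_0}$ equal $0$ at the point $1$ and $+\infty$ elsewhere, and let $g_j=0$ for $j\ne j_0$. Then $\Omega=\{1\}$, $l=0$, $h_j=0$ for $j\ne j_0$, and
$$h_{j_0}(y)=\tfrac12(y-1)^2,\qquad\nabla h_{j_0}(y)=y-1 .$$

With $\epsilon^{(j)}=1/8$, the interval in Step 2 is $(1/8,3/8)$, so all step sizes may be taken equal to $1/4$. Put $b_n=\omega_n^{(j_0)}/4\le1/4$. Then (3.1) becomes
$$x_{n+1}=(1-b_n)(1-\alpha_n)x_n+b_n .$$

Let $x_1=0$ and $s=\kappa/(\kappa+1)$, so that $b_n(1-s)\le\alpha_ns/4$. If $0\le x_n\le s$, then
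$$0\le x_{n+1}\le s+b_n(1-s)-(1-b_n)\alpha_ns\le s+\tfrac14\alpha_ns-\tfrac34\alpha_ns\le s .$$
By induction, $0\le x_n\le s<1$ for every $n$. The algorithm never stops, because $\nabla h_{j_0}(y_n)\ne0$, and $\{x_n\}$ does not converge to $P_\Omega(0)=1$.

**Remark 4.2.** For any $M\ge2$, choose
$$\alpha_n=\eta_n^{(M)}=\frac1{n+1},\qquad\beta_n=\eta_n^{(1)}=\dots=\eta_n^{(M-1)}=\frac12 .$$
These parameters lie in $(0,1)$ and satisfy (C1), (C2), (C3b), and (C3a) for $1\le j\le M-1$. They therefore satisfy every condition printed in [7]. However, $\omega_n^{(M-1)}=2^{-M}\alpha_n\le\alpha_n$. Example 4.1 with $j_0=M-1$ and $\kappa=1$ gives $x_n\le1/2$ for all $n$, although $\Omega=\{1\}$. So the printed index range must be corrected.

The parameters $\eta_n^{(j)}=1/(j+1)$ used in the experiments of [7] satisfy the corrected condition.

## Conclusions

For a solvable SSMP, the strong convergence of Algorithm 1 to the minimum norm solution follows by combining the three inequalities (2.3), (3.4) and (3.5). This proves the theorem of Gebrie, Taddele and Yimer in arbitrary real Hilbert spaces, with the necessary correction to (C3a). The proof uses only (C1) and (W), so $\beta_n$ need not stay away from $1$ and the weights may tend to zero. Example 4.1 shows that the conclusion can fail when one weight is at most a constant multiple of $\alpha_n$.
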